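# The Time Complexity of Tolerantly Testing k-wise Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

For constant $k$, one can test in polynomial time whether a distribution over $\{\pm1\}^n$ is $k$-wise independent. We ask whether this remains possible when the tester must also accept distributions that are only close to independent. More generally, for $\ell\ge k\ge2$, we study the problem of distinguishing distributions that are $\epsilon$-close to $\ell$-wise independence from those that are $\delta$-far from $k$-wise independence, in statistical distance. Polynomially many samples always suffice. We show that the *time* complexity has a sharp threshold at $\ell=2k-2$.

For $\ell\ge 2k-2$ we give a polynomial time tester with $\epsilon=\mathrm{poly}(\delta)$, independent of $n$. Its analysis yields a new bound on the distance to $k$-wise independence, in which operator norms replace the Euclidean norm of the $k$-th level biases.

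For $\ell\le 2k-3$ and $\delta=2^{-k-8}$, we show that no constant $\epsilon>0$ admits a polynomial time tester unless $\mathbf{NP}\subseteq\mathbf{BPP}$. In particular, pairwise independence has an efficient tolerant tester, while tolerant testing of $k$-wise independence is NP-hard for every $k\ge3$.

## 1 Introduction

A distribution over $\{\pm1\}^n$ is *$k$-wise independent* if every $k$ of its coordinates are uniformly distributed. Alon, Andoni, Kaufman, Matulef, Rubinfeld and Xie [1] showed that for constant $k$ this property can be tested in polynomial time. They also considered a local relaxation, in which every $k$ coordinates are almost uniform. For $k=\Theta(\log n)$, they showed that testing the relaxation takes few samples but is intractable under a hidden clique conjecture.

There is also a global way to be almost $k$-wise independent: the distribution may be a $k$-wise independent one with a small fraction of its mass moved. This is what one sees when a good source passes through a channel that occasionally fails. The tester of [1] is only guaranteed to accept such a source when the failure rate is below about $n^{-k/2}$. Can an efficient tester tolerate a constant rate? If not, how much additional independence must the source have?

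We answer both questions for every constant $k$. Tolerant testing was introduced in [21], and for distributions its cost has mainly been measured in samples (see [7]). Here the obstacle is computational. It appears already at $k=3$ and follows from a worst-case assumption. We know of no earlier study of this problem, although known tools give partial answers, which we describe below.

### 1.1 Our Results and Techniques

Let $\Delta_k(D)$ be the statistical distance from $D$ to the nearest $k$-wise independent distribution.

**Definition 1.1** (Tolerant testing). *Let $\ell\ge k\ge 2$ and $0<\epsilon<\delta<1$. An $(\ell,k,\epsilon,\delta)$-tester receives independent samples from a distribution $D$. With probability at least $2/3$, it must output "Yes" if $\Delta_\ell(D)\le\epsilon$, and "No" if $\Delta_k(D)\ge\delta$.*

The case $\ell=k$ is ordinary tolerant testing, and the task gets easier as $\ell$ grows. Table 1 lists the results. Throughout, $k$ is a constant, and asymptotic notation hides factors that depend only on $k$.

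**Table 1: Tolerance $\epsilon$ in polynomial time**

| Range of $\ell$ | Earlier work | This paper |
|---|---|---|
| $\ell\ge 2k$ | $\Omega(\delta^2)$ † | – |
| $\ell=2k-2,\ 2k-1$ | $\Omega(\delta n^{-k/2})$ [1, 20] | $\Omega(\delta^4)$ for odd $k$, $\Omega(\delta^{4k+4})$ for even $k$ |
| $k\le\ell\le 2k-3$ | $\Omega(\delta n^{-k/2})$ [1, 20] | no constant is possible ‡ |

† Apply robust mean estimation under bounded covariance [27] to the vector of parities of size at most $k$, and then use [20].

‡ For $\delta=2^{-k-8}$, unless $\mathbf{NP}\subseteq\mathbf{BPP}$.

We have not optimized the powers of $\delta$ or the constant $2^{-k-8}$.

#### 1.1.1 Testing when $\ell\ge 2k-2$

The tester of Section 3 deletes as little mass as possible, so that no square of a polynomial of degree $k-1$ has a larger expectation than it has under the uniform distribution. It accepts if little mass was deleted. Outlier removal of this kind is familiar from robust learning [8, 11].

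A Cauchy–Schwarz argument shows that an accepted distribution is close to $(k-1)$-wise independent. Theorem 3.1 shows that it is close to $k$-wise independent. The degree $k-1$ cannot be lowered. Indeed, for $k\ge3$ the Random Distribution Lemma of [1] gives random sets of $\Theta(n^{k-1})$ points that are far from $k$-wise independent, and by matrix concentration these sets pass the test of degree $k-2$.

**A spectral bound on the distance.** The distance $\Delta_k(D)$ was bounded by the $\ell_1$-norm of the biases in [3]. It was bounded by their $\ell_2$-norm in [1], with a logarithmic loss that O'Donnell and Zhao [20] removed. Corollary 3.3 replaces the $\ell_2$-norm of the $k$-th level by the largest operator norm of a flattening of the bias tensor. Up to a constant, this is never larger, and it can be smaller by a factor of order $\sqrt n$.

As in [1, 20], we mend $D$ by adding a measure that cancels its biases. We build this measure from a bounded random vector with prescribed cumulants. For $k=2$ the construction is akin to Krivine's rounding [16].

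#### 1.1.2 Hardness when $\ell\le 2k-3$

It is NP-hard to decide exactly whether given pairwise marginals are consistent [24]. A constant gap for our problem raises a further difficulty. The reduction must sample from $D$ without knowing a witness, and yet the witness must cancel the biases of $D$.

Section 4 proceeds in three steps.

1. We give a zero-knowledge version of the reduction of [5, 12] for the little Grothendieck problem. In it, the covariance matrix of a random witness can be computed without the witness.
2. We amplify the gap by passing from matrices to tensors of order three.
3. We place the tensor on the lines of a finite plane so that no other set of at most $2k-3$ coordinates is biased. The number $2k-3$ comes from a Cayley–Bacharach property of points in the plane.

## 2 Preliminaries

We write $U$ for the uniform distribution on $\{\pm1\}^n$ and $x^S=\prod_{i\in S}x_i$. Norms $\|\cdot\|_p$ of functions are expectation norms.

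### 2.1 Biases and Mending

For a signed measure $w$, let $w(f)=\sum_xw(x)f(x)$. The *mass* of $w$ is $w(1)$. Its *bias* over $S\neq\emptyset$ is $w(x^S)$, and this bias has *level* $|S|$. A distribution is $k$-wise independent exactly when its biases of levels $1,\dots,k$ vanish. Rounding the coordinates of a random vector $X\in[-1,1]^n$ independently gives a distribution with biases $\mathbf E X^S$.

**Fact 2.1** ([20], proof of Theorem 1.1). *Any reals $b=(b_S)_{1\le|S|\le k}$ are the biases of a nonnegative measure of mass at most $e^k(\sum b_S^2)^{1/2}$.*

**Fact 2.2.** *Let $0\le w\le D$ have mass $1-\epsilon$, and let $w'\ge0$ have mass $t$. If the biases of $w+w'$ vanish up to level $k$, then $\Delta_k(D)\le\epsilon+t$.*

This holds because $D$ and the normalization of $w+w'$ both dominate $w/(1+t)$.

### 2.2 Tensors and Flattenings

We call the index positions of a tensor its *legs*, and write $\|A\|$ for the Euclidean norm of its entries. A *flattening* is the matrix obtained by splitting the legs into two nonempty sets, the inputs and the outputs. It is *balanced* if the two sets have equal size. The norm of a flattening always means its operator norm, and $\|A\|_\flat$ is the largest such norm.

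We identify a family $(A_S)_{|S|=r}$ with the symmetric tensor of order $r$ that has these entries and vanishes on repeated indices. For a family with several levels, $\|\cdot\|_\flat$ is the maximum over the levels.

**Fact 2.3.** *Zeroing the entries in which two given legs carry the same index at most doubles the norm of each flattening.*

Indeed, $\mathbf 1[i=j]=\mathbf E\,\sigma_i\sigma_j$ for random signs $\sigma$, and changing signs along a leg preserves these norms.

## 3 Tolerant testing for $\ell\ge 2k-2$

We first bound the distance to $k$-wise independence and then derive the tester.

### 3.1 Upper bounds on the distance

Define the *defect* of $D$ by
$$\mathrm{def}_k(D)=1-\max\{w(1):\ 0\le w\le D,\ \ w(f^2)\le U(f^2)\text{ whenever }\deg f\le k-1\}.$$
Let $c_k=1/4$ for odd $k$ and $c_k=1/(4k+4)$ for even $k$.

**Theorem 3.1** (Upper bound on distance). *For each $k\ge2$ there is $C_k\ge1$ such that, for all $n$ and $D$,*
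$$\mathrm{def}_k(D)\le\Delta_{2k-2}(D)\qquad\text{and}\qquad\Delta_k(D)\le C_k\,\mathrm{def}_k(D)^{c_k}.$$

The main tool is the following lemma, proved in Appendix A.3.

**Lemma 3.2** (Cumulant Lemma). *There is $\gamma_k>0$, independent of $n$, with the following property. If $\kappa=(\kappa_S)_{2\le|S|\le k}$ has $\|\kappa\|_\flat\le\gamma_k$, then some mean-zero random vector $X\in[-1,1]^n$ has joint cumulants $\mathrm{cum}(X_i:i\in S)=\kappa_S$ for all these $S$.*

If the cumulants below level $k$ vanish, then so do the moments $\mathbf EX^S$ below level $k$, and at level $k$ moments and cumulants agree. Together with Facts 2.1 and 2.2, this gives the spectral bound.

**Corollary 3.3.** *For any $B=(B_S)_{|S|=k}$, some nonnegative measure of mass $O(\|B\|_\flat)$ has $k$-th level biases $B$ and vanishing lower biases. Consequently, if $B$ is the $k$-th level of the biases of $D$, then*
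$$\Delta_k(D)=O\Big(\|B\|_\flat+\big(\textstyle\sum_{1\le|S|<k}D(x^S)^2\big)^{1/2}\Big).$$

For even $k$, a small defect does not make the balanced flattening small. It does make it almost semidefinite, and this suffices (the proof is in Appendix A.4).

**Lemma 3.4.** *Let $k$ be even and let $\epsilon>0$ be sufficiently small. Suppose $B=(B_S)_{|S|=k}$ satisfies:*

1. *every unbalanced flattening has norm $O(\epsilon^{1/4})$;*
2. *every slice has $\|B(i,\cdot)\|=O(\sqrt\epsilon)$;*
3. *the eigenvalues of the balanced flattening lie in $[-O(\sqrt\epsilon),O(1)]$.*

*Then some nonnegative measure of mass $O(\epsilon^{1/(4k+4)})$ has $k$-th level biases $B$ and vanishing lower biases.*

*Proof of Theorem 3.1.* If $\mu$ is $(2k-2)$-wise independent, then $w=\min(D,\mu)$ is feasible. This proves the first inequality.

For the second, let $w$ be feasible with mass $1-\epsilon$. It suffices to prove $\Delta_k(D)=O(\epsilon^{c_k})$ for sufficiently small $\epsilon>0$. Put $\nu=U-w$. By Fact 2.2, we need a nonnegative measure of small mass whose biases up to level $k$ are those of $\nu$.

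We have $\nu(1)=\epsilon$ and $0\le\nu(f^2)\le\|f\|_2^2$ for $\deg f\le k-1$. Cauchy–Schwarz for this semidefinite form gives
$$|\nu(f)|\le\sqrt\epsilon\,\|f\|_2,\qquad|\nu(x_if)|\le\sqrt\epsilon\,\|f\|_2\qquad(\deg f\le k-1).\tag{1}$$
Hence the biases of $\nu$ below level $k$ have Euclidean norm at most $\sqrt\epsilon$. Fact 2.1 supplies them, with zeros at level $k$, using mass $O(\sqrt\epsilon)$. It remains to supply the $k$-th level $B$ of $\nu$.

For $0\le s,t\le k-1$, define the $n^s\times n^t$ matrix $N^{s,t}$ as follows. Its $(I,J)$ entry is $\nu(x^Ix^J)$ if each of the tuples $I,J$ has distinct entries, and zero otherwise. If $2\deg f\le k-1$, then (1) and hypercontractivity give $\nu(f^2)\le\sqrt\epsilon\|f^2\|_2=O(\sqrt\epsilon)\|f\|_2^2$. So, by Cauchy–Schwarz again,
$$\|N^{s,t}\|_{\rm op}=\begin{cases}O(1)&\text{always},\\ O(\epsilon^{1/4})&\text{if }2s<k,\\ O(\epsilon^{1/2})&\text{if }2s<k\text{ and }2t<k.\end{cases}$$
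The flattenings of $B$ are the matrices $N^{s,k-s}$ with repeated indices zeroed. By Fact 2.3, the unbalanced ones have norm $O(\epsilon^{1/4})$. For odd $k$, Corollary 3.3 finishes the proof.

Now let $k=2a$. We have just checked condition 1 of Lemma 3.4, and condition 2 follows from (1). The matrix $N^{a,a}$ is positive semidefinite and has norm $O(1)$. It differs from the balanced flattening of $B$ only where $I$ and $J$ intersect.

Group those entries by which positions of $I$ equal which positions of $J$. A pattern with $j\ge1$ coincidences contributes $\mathrm{Id}\otimes N^{a-j,a-j}$, with legs permuted and further coincidences zeroed. Each of the $O(1)$ patterns therefore has norm $O(\sqrt\epsilon)$. This proves condition 3, and Lemma 3.4 applies. □

### 3.2 The testing algorithm

Let $\phi(x)=(x^S)_{|S|\le k-1}$.

> **Algorithm** `Tolerant-Test`$(D,k,\delta)$
>
> Set $\epsilon=\frac14(\delta/2C_k)^{1/c_k}$. Draw $m=\Theta(n^{2k-2}/\epsilon^2)$ samples $x^{(1)},\dots,x^{(m)}$.
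>
> Compute, to within $\epsilon$, the minimum of $1-\sum_jw_j$ subject to $0\le w_j\le1/m$ and $\sum_jw_j\phi(x^{(j)})\phi(x^{(j)})^\top\preceq \mathrm{Id}$.
>
> Output "Yes" if the result is at most $3\epsilon$, and "No" otherwise.

**Theorem 3.5** (Time upper bound). *For $k\ge2$ and $\ell\ge2k-2$,* `Tolerant-Test` *is an $(\ell,k,\epsilon,\delta)$-tester with $\epsilon=\Omega(\delta^{1/c_k})$. It runs in time $\mathrm{poly}(n,1/\delta)$.*

*Proof.* The value of the program is $\mathrm{def}_k(\hat D)$, where $\hat D$ is the empirical distribution. It is a semidefinite program whose feasible region is bounded and contains a cube of inverse polynomial side. So it can be solved to the stated accuracy in polynomial time.

Suppose $D$ is $\epsilon$-close to a $(2k-2)$-wise independent $\mu$. Couple the samples with samples from $\mu$. With probability $0.9$, at most $1.5\epsilon m$ of them differ. Each bias of $\hat\mu$ of level at most $2k-2$ has second moment $1/m$. So Facts 2.1 and 2.2 give $\Delta_{2k-2}(\hat\mu)\le\epsilon/2$ with probability $0.9$. When both events hold, $\mathrm{def}_k(\hat D)\le2\epsilon$ and the algorithm accepts.

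Suppose $\Delta_k(D)\ge\delta$. Since $\Delta_k$ is convex, $\mathbf E\Delta_k(\hat D)\ge\delta$. Changing one sample changes $\Delta_k(\hat D)$ by at most $1/m$, so $\Delta_k(\hat D)>\delta/2$ with probability $0.9$. Theorem 3.1 then gives $\mathrm{def}_k(\hat D)>4\epsilon$, and the algorithm rejects. □

The same sampling argument shows that $O(n^k/\alpha^2)$ samples give $|\Delta_k(\hat D)-\Delta_k(D)|\le\alpha$ with probability $0.9$. The lower bound that follows is therefore purely about time.

## 4 Tolerant testing for $\ell\le 2k-3$

**Theorem 4.1** (Time lower bound). *Let $3\le k\le\ell\le2k-3$ and $\delta=2^{-k-8}$. If a polynomial time $(\ell,k,\epsilon,\delta)$-tester exists for some constant $\epsilon>0$, then $\mathbf{NP}\subseteq\mathbf{BPP}$.*

By the remark above, it follows that for $k\ge3$ one cannot efficiently approximate $\Delta_k$ within any constant factor, even for the uniform distribution on a given list of strings, unless $\mathbf{NP}\subseteq\mathbf{BPP}$.

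### 4.1 Correlation tensors

Petrank [23] showed that for some constant $\gamma>0$ it is NP-hard to distinguish 3-colorable graphs (*Yes instances*) from graphs in which every 3-coloring leaves at least a $\gamma$ fraction of the edges monochromatic (*No instances*). Our reductions start from this problem. They may also stop early, having correctly determined that the graph is not 3-colorable.

A *correlation tensor* is a tensor $\mathbf E[X^1\otimes\dots\otimes X^r]$, where the $X^j$ are jointly distributed sign vectors. Correlation tensors of a given format form a compact convex set that is closed under negation and under entrywise products.

**Lemma 4.2.** *For every constant $\eta>0$, a polynomial time reduction produces a positive semidefinite matrix $\Sigma$ with unit diagonal such that:*

- *for a Yes instance, $\Sigma$ is a correlation tensor;*
- *for a No instance, every $x$ in the range of $\Sigma$ has $\|x\|_1\le(\sqrt{2/\pi}+\eta)\|x\|_2$.*

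**Lemma 4.3.** *For every constant $\epsilon>0$, a polynomial time reduction produces a sampler for a triple $X^1,X^2,X^3\in\{\pm1\}^m$ whose correlation tensor $\mathcal M$ satisfies:*

- *for a Yes instance, $\mathcal M/\epsilon$ is a correlation tensor;*
- *for a No instance, there is a trilinear form $\Phi$ with $|\Phi|\le1$ on triples of sign vectors and $\langle\Phi,\mathcal M\rangle\ge1/3$.*

Both are proved in Appendix B. Samplers run in polynomial time and have exponentially small statistical error, which we ignore.

We also use the following form of symmetrization and contraction [17, Chapters 4 and 6]. We apply it as in the sampling theorems for cut norms [2, 26].

**Fact 4.4.** *Let $v_1,\dots,v_L$ be independent random elements of a finite set, and let $\sigma_1,\dots,\sigma_L$ be independent uniform signs. For any real function $F$, with $z$ ranging over a finite set,*
$$\mathbf E\max_z\frac1L\sum_l|F(l,v_l,z)|\le\max_z\frac1L\sum_l\mathbf E|F(l,v_l,z)|+2\,\mathbf E\max_z\frac1L\sum_l\sigma_lF(l,v_l,z).$$

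### 4.2 A distribution that is biased only on lines

Let $q>2k$ be prime, and index the coordinates by $[k]\times\mathbb F_q\subset\mathbb F_q^2$. A *transversal* is one of the $q^2$ sets $\{(j,\alpha+j\beta):j\in[k]\}$.

**Lemma 4.5.** *There is a samplable sign vector $W$ whose bias is $2^{1-k}$ over every transversal, and zero over every other nonempty set of size at most $2k-3$.*

*Proof.* Let $d=k-2$ and $b_j=(-1)^j\binom{k-1}{j-1}$. Choose a uniformly random bivariate polynomial $P$ over $\mathbb F_q$ of total degree at most $d$. Obtain $W(j,\alpha)$ by rounding $\cos(2\pi b_jP(j,\alpha)/q)$. Expanding the cosines, the bias over $S$ is $2^{-|S|}$ times the number of $s\in\{\pm1\}^S$ such that
$$\sum_{(j,\alpha)\in S}s_{j,\alpha}\,b_j\,P(j,\alpha)=0\quad\text{for all }P.\tag{2}$$

Suppose (2) holds and $1\le|S|\le 2d+1=2k-3$. We first show that $S$ is collinear, by a classical argument (see [10]). Let $z\in S$, and suppose that every line through $z$ contains at most $d$ other points of $S$. List the other points, grouped by their direction from $z$. For $i\le d$, pair the $i$-th with the $(i+d)$-th when both exist. Each pair, and each unpaired point, lies on a line that misses $z$. The product of these at most $d$ lines vanishes on $S\setminus\{z\}$ but not at $z$, contradicting (2).

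So every point of $S$ lies on a line containing at least $d+2=k$ points of $S$. Two such lines would contain at least $2k-1$ points. Hence $S$ is collinear and $|S|\ge k$.

Suppose $S$ lies in a single column $\{j\}\times\mathbb F_q$. Then the two sign classes of $s$ have equal power sums of degrees $0,\dots,d$. They thus have the same size, which is at most $d$, and Newton's identities make them equal. This is impossible, as they are disjoint.

Therefore $S$ is a transversal. The relations among the values of a univariate polynomial of degree $k-2$ at $1,\dots,k$ are the multiples of $(b_j)$. So exactly the two constant sign patterns satisfy (2). □

### 4.3 Time complexity lower bound: proof of Theorem 4.1

Take $X^1,X^2,X^3$ from Lemma 4.3, and an independent $W$ from Lemma 4.5 with a sufficiently large prime $q=\mathrm{poly}(m)$. The reduction picks, once, independent uniform labels $i(j,\alpha)\in[m]$ for $j\le3$ and $\alpha\in\mathbb F_q$. Let $D$ be the law of
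$$x_{j,\alpha}=\begin{cases}W(j,\alpha)\,X^j_{i(j,\alpha)}&j\le3,\\ W(j,\alpha)&j>3.\end{cases}$$
For a transversal $e$, let $i(e)\in[m]^3$ be its triple of labels. The bias of $D$ over $e$ is $2^{1-k}\mathcal M_{i(e)}$. All other biases up to level $2k-3$ vanish.

**Yes instances.** Build $D'$ in the same way, with the same labels, from a triple whose correlation tensor is $-\mathcal M/\epsilon$. The biases of $D+\epsilon D'$ vanish up to level $2k-3$. Hence $\Delta_\ell(D)\le\epsilon$.

**No instances.** Consider the polynomial of degree $k$
$$p(x)=m^3\,\mathbf E_e\,\Phi_{i(e)}\,x^e,$$
where $e$ is a uniform transversal. Then $2^{k-1}D(p)$ is the average of the $q^2$ terms $m^3\Phi_{i(e)}\mathcal M_{i(e)}$. Each term has mean at least $1/3$ over the labels. It has magnitude at most $m^3$, since the entries of $\Phi$ lie in $[-1,1]$, and it shares a label with at most $3q$ terms. By Chebyshev's inequality, $D(p)\ge2^{-k-1}$ with probability $0.95$.

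We claim that $\mathbf E\|p\|_\infty\le2$. For $0\le h\le3$, modify $p$ as follows. In each column $j\le h$, use a separate sign variable $x_{j,\alpha,i}$ for each $i\in[m]$, and average over $i$ in place of using the label. Let $V_h$ be the expected maximum of the modified polynomial. Then $V_0=\mathbf E\|p\|_\infty$. Also $V_3\le1$, because for $h=3$ the polynomial is an average of values of $\pm\Phi$ on sign vectors.

To compare $V_{h-1}$ with $V_h$, fix the labels of the later columns. Maximizing over the variables of column $h$ gives an average over $\alpha$ of absolute values. Apply Fact 4.4 to the labels of column $h$, with $z$ the variables of the other columns. The first term yields $V_h$. The expression maximized in the second term is a sum of $m^3$ averages, with coefficients of magnitude at most $m^3$, of the form
$$\mathbf E_{\alpha,\beta}\ \psi(\alpha+h\beta)\prod_{j\ne h}g_j(\alpha+j\beta).$$
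Here $|g_j|\le1$, and $\psi(\alpha)=\sigma_\alpha\mathbf 1[i(h,\alpha)=i]$ for a fixed $i$.

By the generalized von Neumann inequality [28, Chapter 11], such an average has magnitude at most the Gowers norm $\|\psi\|_{U^{k-1}}$, whatever the $g_j$ are. Only cubes with a repeated vertex contribute to $\mathbf E\|\psi\|_{U^{k-1}}^{2^{k-1}}$, so this expectation is at most $4^k/q$. Thus
$$V_{h-1}\le V_h+2m^6(4^k/q)^{2^{1-k}}\le V_h+1/3,$$
which proves the claim.

By Markov's inequality, with probability $0.9$ we have both $\|p\|_\infty\le40$ and $D(p)\ge2^{-k-1}$. Every $k$-wise independent distribution gives $p$ mean zero, so
$$\Delta_k(D)\ge\frac{D(p)}{2\|p\|_\infty}>2^{-k-8}.$$
Running an amplified tester on samples from $D$ therefore solves the coloring problem with bounded error. □

## A Bounded vectors with prescribed cumulants

This appendix proves Lemmas 3.2 and 3.4.

### A.1 Networks and Gaussian cumulants

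A *network* is a connected loopless multigraph with a tensor at each vertex. Each edge contracts one leg of each of its endpoints, and the remaining legs are *free*. We require each vertex to have a designated free leg, its *index leg*. The next lemma uses an input–output argument of the kind found in [18].

**Lemma A.1.** *The norm of any flattening of a network is at most a product of norms of flattenings of the vertex tensors, one per vertex. Given a spanning tree, these can be chosen so that at all vertices but at most one, the index leg is separated from the leg of some tree edge.*

*Proof.* Order the vertices linearly and direct all edges forward. The flattening is then a composition of the vertex tensors, each tensored with an identity. Each vertex maps its free inputs and incoming edges to its free outputs and outgoing edges. We need both sets to be nonempty at every vertex. Any orientation of the tree extends to a linear order, so it suffices to orient the tree.

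Say that a directed edge *serves* an endpoint if it lies on the side opposite to that endpoint's index leg. If some index legs are inputs and some are outputs, then some tree edge joins the two kinds. Orient it to serve both endpoints, and take it as the root. Otherwise some vertex has a free leg opposite to its index leg, and we take that vertex as the root. In either case, every remaining vertex orients the first edge on its path to the root so as to serve itself. □

We use standard facts about a standard Gaussian vector $g$ [14, 22]. Each $F\in L^2$ has a Hermite expansion $F=\sum_mI_m(F^{(m)})$, where $F^{(m)}$ is a symmetric tensor of order $m$ and $\mathbf EI_m(u)^2=m!\|u\|^2$. The noise operator $T_\rho$ multiplies $F^{(m)}$ by $\rho^m$ and does not increase $\|F\|_\infty$. Hypercontractivity states that $\|f\|_p\le(p-1)^{d/2}\|f\|_2$ for $p\ge2$ and polynomials $f$ of degree $d$, including vector-valued ones.

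The *diagram formula* states that, for $r\ge2$, $\mathrm{cum}(I_{m_1}(u_1),\dots,I_{m_r}(u_r))$ is the sum of the contractions of $u_1,\dots,u_r$ over all pairings of their legs that form a connected loopless multigraph.

For a family $F=(F_i)_{i\le n}$, regard $F^{(m)}$ as a tensor of order $m+1$ with index leg $i$. Define
$$[F]=\sup_{m\ge1}\,2^{-m/2}\sqrt{m!}\,\|F^{(m)}\|_\flat ,$$
and fix $\rho=1/\sqrt{8k}$.

**Lemma A.2.** *For $2\le r\le k$, the tensor with entries $\mathrm{cum}(T_\rho F^1_{i_1},\dots,T_\rho F^r_{i_r})$ has $\|\cdot\|_\flat\le\prod_j[F^j]$.*

*Proof.* The Hermite series of $T_\rho F^j_i$ converges in $L^k$ by hypercontractivity, so we may expand the cumulant multilinearly. For degrees $m_1,\dots,m_r\ge1$, the number of loopless pairings is $\mathbf E\prod_jH_{m_j}(g_1)$, where $H_m$ is the monic Hermite polynomial. By Hölder's inequality and hypercontractivity, this is at most $\prod_jk^{m_j/2}\sqrt{m_j!}$. Lemma A.1 now bounds the total by
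$$\prod_j\Big([F^j]\sum_{m\ge1}(\rho\sqrt{2k})^m\Big)=\prod_j[F^j].\qquad\square$$

### A.2 Truncation

We next show that polynomials can be made bounded at a second-order cost, with no dependence on the dimension. The use of contractions is in the spirit of [19]. We write $u\otimes_rv$ for the contraction of $u$ and $v$ along $r$ legs.

**Lemma A.3.** *Let $f=(f_i)$ be mean-zero polynomials of degree at most $k-1$, with $[f]\le\Lambda$ and $\max_i\|f_i\|_2\le\eta\le1$. Then $[\sin f-f]=O(\Lambda\eta)$.*

*Proof.* Let $\varphi(t)=\sin t-t$ and $F_i=\varphi(f_i)$. Note that $|\varphi'(t)|\le|t|$, and $|\varphi^{(s)}|\le1$ for $s\ge2$. For $1\le b\le k$, the chain rule writes $\nabla^bF_i$, up to permutations of legs, as a sum of $O(1)$ terms
$$\varphi^{(s)}(f_i)\ \nabla^{b_1}f_i\otimes\dots\otimes\nabla^{b_s}f_i,\qquad1\le b_j\le k-1,\quad\textstyle\sum_jb_j=b.$$
For any fixed $p$, the $L^p$-norms of $f_i$ and of its derivatives are $O(\eta)$. By the definition of $[f]$, every fixed tensor $u$ satisfies
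$$\sum_i\|f_i^{(m)}\otimes_ru\|^2=O(\Lambda^2)\|u\|^2\qquad(r\ge1).\tag{3}$$

*Derivatives of order below $k$.* Pair one chain rule term with $u$. The result is at most $\|\nabla^{b_1}f_i\otimes_{b_1}u\|$ times a factor of $L^4$-norm $O(\eta)$. This factor is $|f_i|$ if $s=1$, and $\prod_{j\ge2}\|\nabla^{b_j}f_i\|$ otherwise. Hölder's inequality, hypercontractivity and (3) give
$$\sum_i\mathbf E\langle\nabla^bF_i,u\rangle^2=O(\Lambda^2\eta^2)\|u\|^2.\tag{4}$$

*Derivatives of order $k$.* Let $R_{ij}=\sum_{m,m',r\ge1}\|f_i^{(m)}\otimes_rf_j^{(m')}\|^2$. This symmetric matrix has row sums $O(\Lambda^2\eta^2)$ by (3). Let $g,g',g''$ be independent, and put $x=(g+g')/\sqrt2$ and $x'=(g+g'')/\sqrt2$. We claim that
$$\big\|\langle\nabla^kF_i(x),\nabla^kF_j(x')\rangle\big\|_2=O(R_{ij}).\tag{5}$$

Up to a bounded factor, each term of this inner product contracts derivatives of $f_i$ with derivatives of $f_j$ along a bipartite multigraph with $k$ edges. All degrees are at most $k-1$, so the multigraph is not a star and has two vertex-disjoint edges. Merge the two endpoints of each of these edges, contracting all edges between them.

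Each merged vertex carries a tensor $\nabla^af_i(x)\otimes_r\nabla^{a'}f_j(x')$ with $r\ge1$. By the product formula for Hermite expansions, its kernels are obtained from the tensors $f_i^{(m)}\otimes_{r'}f_j^{(m')}$, $r'\ge r$, by isometries, symmetrization and bounded coefficients. So its $L^2$-norm is $O(\sqrt{R_{ij}})$. By Cauchy–Schwarz, a complete loopless contraction is at most the product of the Euclidean norms of its tensors. Hölder's inequality and hypercontractivity now give (5).

*The flattenings.* Fix $m=a+b$ with $a\ge0$ and $b\ge1$, and fix symmetric tensors $C_i$ of order $a$ with $\sum_i\|C_i\|^2=1$. By the symmetry of $F_i^{(m)}$, it suffices to show that $Y=\sum_iF_i^{(m)}\otimes_aC_i$ satisfies $2^{-m}m!\|Y\|^2=O(\Lambda^2\eta^2)$.

Put $c_i=I_a(C_i)/\sqrt{a!}$, so that $\sum_i\|c_i\|_2^2=1$, and let
$$G(g)=\sum_i\mathbf E_{g'}\Big[c_i(g')\,F_i\big((g+g')/\sqrt2\big)\Big].$$
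The Hermite addition formula gives $G^{(b)}=2^{-m/2}\binom ma\sqrt{a!}\,Y$. Hence $\mathrm{Var}\,G\ge b!\|G^{(b)}\|^2\ge2^{-m}m!\|Y\|^2$. On the other hand, comparing Hermite expansions shows that
$$\mathrm{Var}\,G\le\sum_{j=1}^{k-1}\|\mathbf E\nabla^jG\|^2+\mathbf E\|\nabla^kG\|^2.$$
The first $k-1$ terms are $O(\Lambda^2\eta^2)$ by (4) and Cauchy–Schwarz. By (5), the last term is
$$2^{-k}\sum_{i,j}\mathbf E\big[c_i(g')c_j(g'')\langle\nabla^kF_i(x),\nabla^kF_j(x')\rangle\big]=O\Big(\sum_{i,j}\|c_i\|_2\|c_j\|_2R_{ij}\Big).$$
This is $O(\Lambda^2\eta^2)$ by the bound on the row sums of $R$. □

### A.3 Proof of the Cumulant Lemma

Given mean-zero polynomials $f=(f_i)$, set
$$y_i=T_\rho\,\mathrm{sign}(g_i),\qquad X_i(f)=\tfrac13\big(y_i+T_\rho\sin f_i-\mathbf E\sin f_i\big).$$
The vector $X(f)$ has mean zero and lies in $[-1,1]^n$. Up to an additive constant, $3X(f)=y+h+e$, where $h=T_\rho f$ and $e=T_\rho(\sin f-f)$. The kernels of the family $(\mathrm{sign}\,g_i)$ are diagonal tensors, so this family has $[\,\cdot\,]\le1$.

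Let $A=(A_S)_{2\le|S|\le k}$ have $\|A\|_\flat\le\eta$, for a small constant $\eta$. Take $f_i=\sum_{S\ni i}A_Sg^{S\setminus i}$. Then $[f]$ and $\|f_i\|_2$ are $O(\eta)$, so $[\sin f-f]=O(\eta^2)$ by Lemma A.3. Expand the cumulant of $X(f)$ over a set $S$ of size $r$ multilinearly in $y,h,e$.

- The term with only $y$'s vanishes, since the $y_i$ are independent.
- The $y_j$ are also centered, so the term with $h_i$ and otherwise only $y$'s equals $\mathbf E[h_i\prod_{j\in S\setminus i}y_j]=(\rho^2\sqrt{2/\pi})^{r-1}A_S$.
- Every other term contains an $e$ or two $h$'s. By Lemma A.2 and Fact 2.3, these terms form a tensor with $\|\cdot\|_\flat=O(\eta^2)$.

Thus the cumulants of $X(f)$ are $\lambda_{|S|}A_S+E(A)_S$. Here the $\lambda_r$ are positive constants, $E$ is continuous, and $\|E(A)\|_\flat=O(\eta^2)$.

Let $\lambda=\min_r\lambda_r$. Choose $\eta$ so small that $\|E(A)\|_\flat\le\lambda\eta/2$, and put $\gamma_k=\lambda\eta/2$. Then the map $A\mapsto\big((\kappa_S-E(A)_S)/\lambda_{|S|}\big)_S$ sends the ball $\|A\|_\flat\le\eta$ to itself. By Brouwer's theorem it has a fixed point, and there $X(f)$ has cumulants $\kappa$. □

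### A.4 Proof of Lemma 3.4

Let $k=2a$. We realize the large eigenvalues of the balanced flattening by means of auxiliary Gaussians, and correct the remainder with Lemma 3.2.

**Splitting $B$.** Let $u_s$ be orthonormal eigenvectors of the balanced flattening for its eigenvalues $\mu_s>\epsilon^{1/4}$. They lie in its range, so they are symmetric and vanish on repeated indices. Define a tensor with $a$ *ordinary* legs and one *special* leg by
$$A_{I,s}=\sqrt{\mu_s}\,u_s(I)=\sum_JB_{I,J}\,u_s(J)/\sqrt{\mu_s}.$$
The last expression contracts $B$ with a matrix of norm at most $\epsilon^{-1/8}$. So every flattening of $A$ that splits the ordinary legs has norm $O(\epsilon^{1/8})$, and $\|A(i,\cdot)\|=O(\epsilon^{1/8})$. The one remaining flattening has norm $O(1)$.

Let $B'_S=\sum_{\{I,J\}}\sum_sA_{I,s}A_{J,s}$, where $\{I,J\}$ runs over the partitions of $S$ into halves. We claim that
$$\|B-B'\|_\flat=O(\epsilon^{1/8}).\tag{6}$$
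Fix a flattening. A term of $B'$ in which $I$ or $J$ is split has norm $O(\epsilon^{1/8})$. To see this, direct the edge $s$ so that the other factor has both an input and an output, and compose the two factors. If the flattening is unbalanced, all terms are of this kind, and $B$ itself is small. If it is balanced, exactly one term is not of this kind. Subtracting that term from $B$ leaves only eigenvalues of magnitude $O(\epsilon^{1/4})$. Fact 2.3 accounts for repeated indices, and (6) follows.

**Realizing $B'$.** Let $\Lambda=c\,\epsilon^{-1/(8k+8)}$ for a small constant $c$. Since $\epsilon$ is sufficiently small, $\Lambda\ge1$ and $\Lambda\epsilon^{1/8}$ is small. With new independent Gaussians $\xi_s$, let
$$f_i(g,\xi)=\Lambda\sum_s\ \sum_{I\ni i,\ |I|=a}A_{I,s}\,\xi_s\,g^{I\setminus i}.$$
This has degree $a\le k-1$. Its kernel is a sum of $a$ copies of $\Lambda A/a!$, one for each position of the special leg. We have $[f]=O(\Lambda)$ and $\|f_i\|_2=O(\Lambda\epsilon^{1/8})$.

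Expand the cumulants of $X(f)$ as in Appendix A.3. By Lemmas A.2 and A.3, the terms containing an $e$ have $\|\cdot\|_\flat=O(\Lambda^{k+1}\epsilon^{1/8})$. Expand the other terms by the diagram formula, with one copy of $A$ at each $h$-vertex. An edge between two $y$-vertices gives zero when their indices are distinct, so only $O(1)$ networks remain. Split each of them into *pieces*, the components formed by its non-special edges. Every piece contains an $h$-vertex.

Suppose some piece contains two $h$-vertices. Apply Lemma A.1 to that piece, including its internal special edges, with a spanning tree of non-special edges. In every flattening of the piece, some $h$-vertex then has its ordinary legs split. Apply Lemma A.1 again to the other pieces, and then to the network of pieces. The whole network has $\|\cdot\|_\flat=O(\Lambda^k\epsilon^{1/8})$.

Otherwise each piece has exactly one special leg, so by connectivity there are exactly two pieces. A $y$-vertex joined twice to an $h$-vertex gives zero, because $A$ vanishes on repeated indices. So each piece is a star with $a-1$ leaves. These networks occur only at level $k$, and their sum is $\lambda\Lambda^2B'$ for a constant $\lambda>0$.

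By (6), the cumulants of $X(f)$ are therefore $\lambda\Lambda^2B+E$, where $E$ has levels $2,\dots,k$ and
$$\|E\|_\flat=O(\Lambda^{k+1}\epsilon^{1/8})=O(c^{k+1})\le\gamma_k.$$
Lemma 3.2 gives an independent $X'$ with cumulants $-E$. Cumulants add over independent vectors. So $(X(f)+X')/2$ has vanishing moments $\mathbf EX^S$ below level $k$, and moments $2^{-k}\lambda\Lambda^2B$ at level $k$. Round it to signs and give it mass $2^k/(\lambda\Lambda^2)=O(\epsilon^{1/(4k+4)})$. □

## B Hard correlation tensors

This appendix proves Lemmas 4.2 and 4.3.

### B.1 Constraints whose pairs can be simulated

The following gadget uses secret sharing in the manner of [9, 13]. Local simulation was used in [6] to prove hardness of a quantum marginal problem.

**Lemma B.1.** *Given a graph, one can compute in polynomial time a system of constraints of arity at most 4 over $\mathbb F_3$, together with a distribution on the variables of each pair of (possibly equal) constraints, such that:*

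- *for a Yes instance, these distributions are the marginals of a random satisfying assignment;*
- *for a No instance, every assignment violates at least a $\gamma/16$ fraction of the constraints.*

*Proof.* Each vertex $u$ has variables $c_{u,1},c_{u,2},c_{u,3}$, whose sum is its color. Each edge $uv$ has its own variables $y,z,s$ and the following 16 constraints, where $j\in[3]$ is a *column* and $l\in[3]$ is a *layer*:
$$y_{0,j}=c_{u,j}-c_{v,j},\qquad y_{l,j}=s_l\,y_{l-1,j}+z_{l,j},$$
$$z_{l,1}+z_{l,2}+z_{l,3}=0,\qquad y_{3,1}+y_{3,2}+y_{3,3}\ne0.$$
They imply that $s_1s_2s_3$ times the difference of the two colors is nonzero. This proves the claim for No instances.

Given a proper coloring, choose each triple $c_u$ uniformly with the correct sum, each triple $z_l$ uniformly with sum zero, and each $s_l$ uniformly in $\{\pm1\}$. These choices determine a satisfying assignment.

Each constraint is indexed by at most one column and at most one layer. So for any two constraints there are a column $j^*$ and a layer $l^*$ that index neither. All their variables are functions of the following data:

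- the shares $c_{u,j}$ with $j\ne j^*$;
- the pairs $(s_l,z_l)$ with $l\ne l^*$;
- the triples $y_{l^*}$ of the edges involved.

The first two items are uniform and independent. Given all shares and all choices outside layer $l^*$, the triples $y_{l^*}$ are independent and uniform among triples with nonzero sum. So the joint law of the data does not depend on the coloring. We output, for any graph, the distributions it induces. □

### B.2 Proof of Lemma 4.2

**The game.** We use Khot's smooth repetition [15], with constants $R$ and $J$ chosen below. The first player receives a uniform tuple $v$ of $JR$ constraints from Lemma B.1. The second receives the tuple $u$ obtained by choosing $R$ random positions and replacing the constraint in each by a random one of its variables.

A *label* of $v$ is a tuple of satisfying assignments, one for each of its constraints. Let $\pi_{vu}$ be the restriction of labels to $u$. The players win if the second answers with the restriction of the first player's label. The game has three properties.

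- The fibers of $\pi_{vu}$ have size at most $K=81^R$.
- Two distinct labels of $v$ have the same restriction with probability at most $1/J$ over $u$.
- For a No instance, the value is at most $2^{-cR}$, where $c>0$ depends only on $\gamma$.

For the last property, condition on the chosen positions and on the constraints in the other positions. What remains is the $R$-fold repetition of a game with bounded answer sets and value at most $1-\gamma/64$, so Raz's theorem [25] applies.

**The matrix.** Consider vectors $f=(f_v)$, where $f_v$ is a real vector indexed by the labels of $v$. Let $\pi_{vu}f_v$ be the vector of its sums over fibers. Call $f$ *consistent* if $\pi_{vu}f_v=\pi_{v'u}f_{v'}$ whenever both $(v,u)$ and $(v',u)$ can occur. Embed all label sets in one set $\mathcal L$ of constant size, and define
$$(\Psi f)(v,\omega)=\sum_af_v(a)\,\omega_a,\qquad\omega\in\{\pm1\}^{\mathcal L}.$$
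Let $\Gamma_{(v,a),(v',a')}$ be the product, over the $JR$ positions, of the probabilities that Lemma B.1 gives to the corresponding pairs of assignments. Put $\Sigma=\Psi\Gamma\Psi^\top$.

For a Yes instance, draw an independent satisfying assignment for each position, and let $f_v$ be the indicator of the resulting label. Then $f$ is consistent, $\Psi f$ is a sign vector, and $\Gamma=\mathbf Eff^\top$. So $\Sigma$ is a correlation tensor. Moreover, $\Gamma\succeq0$, the range of $\Gamma$ consists of consistent vectors, and $\Sigma$ has unit diagonal. The reduction checks these three conditions and declares the graph not 3-colorable if one fails.

**Soundness.** This part follows [5, 12]. Suppose the conclusion for No instances fails. Then some consistent $f$ has $\|\Psi f\|_2^2=\mathbf E_v\|f_v\|^2=1$ and $\|\Psi f\|_1>\sqrt{2/\pi}+\eta$. The Berry–Esseen theorem, in the form of [5, Theorem 4.2], gives
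$$\mathbf E_\omega|(\Psi f)(v,\omega)|\le\sqrt{2/\pi}\,\|f_v\|+C_0\|f_v\|_\infty$$
for an absolute constant $C_0$. Hence $\mathbf E_v\|f_v\|_\infty\ge3\tau$, where $\tau=\eta/3C_0$.

Call $v$ *good* if $\|f_v\|_\infty\ge\tau$ and $\|f_v\|\le1/\tau$. The other tuples contribute at most $2\tau$ to $\mathbf E_v\|f_v\|_\infty$, so $\Pr[v\text{ is good}]\ge\tau^2$.

Call $(v,u)$ *clean* if $v$ is good and $\pi_{vu}$ is injective on the labels with $|f_v(a)|\ge\tau/4K$. There are at most $16K^2/\tau^4$ such labels. For $J\ge(16K^2/\tau^4)^2$, a random pair is therefore clean with probability at least $\tau^2/2$. For a clean pair, each fiber sum is within $\tau/4$ of the entry of largest magnitude in that fiber.

The second player, given $u$, picks some $v$ with $(v,u)$ clean, if there is one. It answers with the restriction $b$ of a label maximizing $|f_v|$, so that $|(\pi_{vu}f_v)(b)|\ge3\tau/4$. By consistency, for every clean $(v',u)$ some label $a$ restricting to $b$ has $|f_{v'}(a)|\ge\tau/2$. The first player, given a good $v'$, answers with a uniform one of the at most $4/\tau^4$ labels satisfying this inequality.

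The players win with probability at least $\tau^6/8$. Choosing $R$ with $2^{-cR}<\tau^6/8$, and then $J$ as above, gives a contradiction. □

### B.3 Proof of Lemma 4.3

Choose an integer $t\ge1$ with $e^{-\sqrt t/\pi}\le\epsilon$, and put $\zeta=1-1/(8t)$. Take the $m_0\times m_0$ matrix $\Sigma$ of Lemma 4.2, with $\eta$ so small that $(\sqrt{2/\pi}+\eta)^2\le2/(\pi\zeta)$.

**A small gap for matrices.** Let $g,g'$ be centered Gaussian vectors, each with covariance $\Sigma$, and with cross-covariance $\zeta\Sigma$. Put $x=\mathrm{sign}\,g$ and $y=\mathrm{sign}\,g'$. Then, entrywise,
$$M:=\mathbf E\,xy^\top=\tfrac2\pi\arcsin(\zeta\Sigma).$$
The Taylor coefficients of $\arcsin$ are nonnegative. So for a Yes instance $M=\theta M'$, where $M'$ is a correlation tensor and
$$\theta=\tfrac2\pi\arcsin\zeta\le1-\tfrac2\pi\sqrt{2(1-\zeta)}=1-\tfrac1{\pi\sqrt t}.$$
In particular $\theta^t\le\epsilon$.

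For a No instance, let $\Pi$ be the orthogonal projection onto the range of $\Sigma$, and let $Q=\frac{\pi\zeta}2\Pi$. If $\|z\|_\infty\le1$, then
$$\|\Pi z\|_2^2\le\|\Pi z\|_1\le(\sqrt{2/\pi}+\eta)\|\Pi z\|_2,$$
and hence $\|Qz\|_1\le1$. The Schur product theorem gives $M\succeq\frac{2\zeta}\pi\Sigma$, so $\mathrm{tr}(QM)/m_0\ge\zeta^2$.

**Amplification.** Let $L=t^24^{t+1}$. Take independent copies $(x^{j,l},y^{j,l})$ of $(x,y)$ for $(j,l)\in[t]\times[L]$. Take also an independent uniform sign $r_v$ for each $v\in[m_0]^{t\times L}$. For $\vec l\in[L]^t$, $u\in[m_0]^t$ and $a\subseteq[t]\times[L]$, define
$$X^1(\vec l,u)=\prod_jx^{j,l_j}(u_j),\qquad X^2(v,a)=X^3(v,a)=r_v\prod_{(j,l)\in a}y^{j,l}(v_{j,l}).$$
Pad the three vectors with fresh random signs to a common polynomial length $m$.

Write $a(\vec l)=\{(j,l_j):j\in[t]\}$ and $v(\vec l)=(v_{j,l_j})_j$. Since $x$ and $y$ have mean zero, the entry of $\mathcal M$ at $(\vec l,u),(v,a),(v',a')$ vanishes unless $v=v'$ and $a\triangle a'=a(\vec l)$. In that case it equals $\prod_jM(u_j,v_{j,l_j})$.

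For a Yes instance, realize $M'$ by a pair of sign vectors, and multiply both by a common random sign so that they have mean zero. The same construction then yields the correlation tensor $\mathcal M/\theta^t$. By convexity and symmetry, $\mathcal M/\epsilon$ is also a correlation tensor.

For a No instance, we use a form modeled on the linearity test [4]. Given sign vectors $X,Y,Z$, put $G(\vec l,\cdot)=Q^{\otimes t}X(\vec l,\cdot)$ and
$$2\Phi(X,Y,Z)=\mathbf E_{\vec l,v,a}\ G\big(\vec l,v(\vec l)\big)\,Y(v,a)\,Z\big(v,a\triangle a(\vec l)\big).$$
Then $2\langle\Phi,\mathcal M\rangle=(\mathrm{tr}(QM)/m_0)^t\ge\zeta^{2t}\ge3/4$. It remains to show that $|\Phi|\le1$.

Expand $Y(v,\cdot)$ and $Z(v,\cdot)$ in Fourier series. Since $\sum|\hat Y\hat Z|\le1$,
$$2|\Phi(X,Y,Z)|\le V_0:=\mathbf E_v\max_{s\in\{\pm1\}^{t\times L}}\mathbf E_{\vec l}\ G\big(\vec l,v(\vec l)\big)\prod_js_{j,l_j}.$$
Define $V_h$ by changing the coordinates $j\le h$ as follows. The sample $v_{j,l_j}$ is replaced by a uniform $u_j\in[m_0]$, averaged inside the maximum, and the sign $s_{j,l_j}$ may depend on $u_j$. As $Q$ is symmetric and $|X|\le1$,
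$$V_t\le\max_s\ \mathbf E_{\vec l}\prod_j\|Qs_{j,l_j}\|_1\le1.$$

To compare $V_{h-1}$ with $V_h$, fix the samples in the later coordinates and maximize over the signs in coordinate $h$. Apply Fact 4.4 to $v_{h,1},\dots,v_{h,L}$, with $z$ the signs in the other coordinates. The first term yields $V_h$. In the second, moving an absolute value inside the average over the other coordinates eliminates $z$. This bounds its expectation by
$$2\,\mathbf E\Big|\frac1L\sum_{l_h}\sigma_{l_h}G\Big|\le\frac{2\|G\|_2}{\sqrt L}\le\frac{2^{t+1}}{\sqrt L}=\frac1t,$$
where we used $\|Q\|_{\rm op}\le2$. Hence $V_0\le V_t+1\le2$, and $|\Phi|\le1$. □
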